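\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{\sc Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{A short proof of the convergence rate of the estimated hatching time in forensic entomology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The age of the larvae found on a body gives a lower bound for the time since death. Pigoli et al.\ (2017) estimate this age by smoothing and registering laboratory growth curves and then solving a differential equation driven by the temperature at the scene. Their main theorem is a rate of convergence for the estimated hatching time. We give a short, self-contained proof of this rate, in which one maximal inequality controls the laboratory noise and the remaining steps hold for every realisation of the data. The statement needs a correction: we show that under its printed assumptions the hatching time may be unidentifiable, even when the developmental stage is known. We therefore prove it for larvae that have not reached their maximum length, under explicit design and non-degeneracy conditions. The bound holds in expectation and improves one term of the original rate.
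\end{abstract}

\section{Introduction}

Blow fly larvae grow at a speed that depends on temperature. Their length, together with the temperature history of a crime scene, therefore carries information about when they hatched. Casework usually summarises that history by accumulated degree hours \citep{amendt}. \citet{pigoli} proposed to reconstruct the whole growth curve instead. They smooth lengths recorded at constant temperatures, align the curves by landmark registration \citep{kneip}, interpolate across temperatures and feed the resulting growth rates into an Euler scheme. The estimated hatching time is the starting time that best reproduces the lengths found at the scene.

Their Theorem~4 gives the rate of convergence of this estimator. It is reached through three theorems that state supremum-norm rates, uniform in temperature, for eight estimated functions. The proofs are deferred to a supplement that we have not seen, so our comparison is with the route laid out in the paper. We know of no other proof.

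Our aim is to show that much less is needed. We attach to each laboratory experiment one random number, the largest partial sum of its errors, and bound every later error linearly in these numbers. The bounds hold whether or not the noise is small. They can thus be averaged over temperatures and integrated over time, and an expectation taken at the end. This avoids covering arguments, stochastic bounds that are uniform in temperature, and any preliminary proof of consistency. We never differentiate an estimated curve or the fitting criterion, and we never show that an estimated curve is invertible.

The theorem cannot be proved exactly as printed, because it is false in that generality. Section~\ref{s:examples} gives two hatching times that lead to identical data once the larvae have reached their maximum length. We work in the feeding phase, where the inverse growth curve in the differential equation is unambiguous. We also spell out conditions on the designs, the temperature profile and the start of growth that the printed assumptions omit. In this setting we obtain the whole of the stated rate, with only two moments for the errors and with $(nh_L^6)^{-1/3}$ improved to $(nh_L^6)^{-1/2}$.

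The individual tools are classical. Bounding a kernel estimator by integration by parts goes back to \citet{nadaraya} and \citet{schuster}, and the moment expansion of the local linear fit is standard \citep{fan}. Peaks of kernel estimates were studied by \citet{muller}; we locate them by the usual quadratic-growth argument for M-estimators \citep[Section~5.8]{vaart}. We twice use the triangle inequality behind minimum distance estimation \citep{wolfowitz}. Measuring the error of an estimated vector field along the true trajectory is an idea found in \citet{koltchinskii}. Gronwall bounds for Euler schemes with an inexact right-hand side are given, for example, by \citet{czyzewska}. Beyond calculus, the only result we quote is the inequality of \citet{doob}: for independent centred $\xi_j$,
\begin{equation}\label{doob}
\E\max_J\Big(\sum_{j\le J}\xi_j\Big)^2\le 4\sum_j\E\xi_j^2 .
\end{equation}

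\section{Model and methods}

The model and the estimator are those of \citet{pigoli}, written in rescaled time. Two conventions, pointed out below, make the estimator well defined for every sample.

\subsection{Estimation of the growth process}

\noindent{\em Growth at constant temperature}. For $T$ in a compact interval $\cT$, let $\tau_T$ be the pupariation time. The mean length at age $a\in[0,\tau_T]$ is
\[
L_T(a)=\lambda_T(a/\tau_T),\qquad \lambda_T=S_T\circ w_T .
\]
The shape $S_T$ has its maximum at a fixed $\alpha\in(0,1)$, so $\lambda_T$ peaks at $p_T=w_T^{-1}(\alpha)$. The warping function $w_T$ is an increasing quadratic fixing $0$ and $1$. Thus $w_T=q_{c_T}$ and $c_T=\gamma(p_T)$, where
\[
q_c(x)=x+cx(1-x),\qquad \gamma(p)=\frac{\alpha-p}{p(1-p)} .
\]
The function $q_c$ is increasing on $[0,1]$ exactly when $|c|\le1$.

\medskip\noindent{\em Smoothing the laboratory data}. Experiments are run at temperatures $T_1<\dots<T_K$. Experiment $k$ ends at a recorded pupariation time $\tau_k$. This may be $\tau_{T_k}$ itself or a random variable with that mean. At ages $\tau_kx_{kj}$, with $0=x_{k1}<\dots<x_{kn_k}=1$ fixed, one observes average lengths
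\[
\overline Y_{kj}=\lambda_{T_k}(x_{kj})+\varepsilon_{kj}.
\]
The errors are centred, and all the $\varepsilon_{kj}$ and $\tau_k$ are independent. Put $n=\min_kn_k$. Given fixed weights $\omega_{kj}$ summing to one over $j$, and with $h=h_L/\tau_k$, the local linear fit is
\[
\big(\wt\lambda_k(x),\wt\lambda'_k(x)\big)=\arg\min_{a,b}\sum_j\omega_{kj}\,\cK_L\Big(\frac{x_{kj}-x}{h}\Big)\big\{\overline Y_{kj}-a-b(x_{kj}-x)\big\}^2 .
\]
A prime on an estimator marks an estimator of the derivative, which need not be the derivative of the estimator. Here and below, extrema are taken to be attained, as they are for a continuous kernel, and ties are broken in any measurable way.

\medskip\noindent{\em Registration}. Let $\wt p_k$ maximise $\wt\lambda_k$ on $[0,1]$, and let $\wt c_k$ be $\gamma(\wt p_k)$ truncated to $[h_L-1,1]$. Set
\[
\wt S_k(v)=\wt\lambda_k(\wt x),\qquad \wt S'_k(v)=\wt\lambda'_k(\wt x)/q'_{\wt c_k}(\wt x),\qquad \wt x=q_{\wt c_k}^{-1}(v).
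\]
The truncation is our first convention. It acts only when the interpolating quadratic is not increasing, so that the original estimator is undefined, or has initial slope below $h_L$.

\medskip\noindent{\em Interpolation across temperatures}. For $\nu\in\{S,S',w,w',pup\}$ and $\theta\in\cT$, let the weights $W_k^\nu(\theta)$ be proportional to $\cK_\nu\{(T_k-\theta)/h_\nu\}$ and sum to one. Using these five sets of weights in turn, average $\wt S_k$, $\wt S'_k$, $\wt c_k$, $\wt c_k$ and $\tau_k$ over $k$. Call the results $\wh S_\theta$, $\wh S'_\theta$, $\wh c_\theta$, $\check c_\theta$ and $\wh\tau_\theta$. Since $q_c$ is affine in $c$, the averaged warping function is $\wh w_\theta=q_{\wh c_\theta}$ and the averaged derivative is $\wh w'_\theta=q'_{\check c_\theta}$.

\medskip\noindent{\em Growth rate as a function of length}. On the feeding branch, $L_T'\circ L_T^{-1}$ and its estimate are
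\begin{align}
F(T,y)&=S'_T(u)\,w'_T\{w_T^{-1}(u)\}/\tau_T, & u&=\arg\min_{[0,\alpha]}|S_T(\cdot)-y|,\label{F}\\
\wh F(\theta,z)&=\wh S'_\theta(v)\,\wh w'_\theta\{\wh w_\theta^{-1}(v)\}/\wh\tau_\theta, & v&\in\arg\min_{[0,\alpha]}|\wh S_\theta(\cdot)-z|.\label{Fhat}
\end{align}
Reading the inverse as a nearest point is our second convention. It returns a preimage whenever there is one.

\subsection{Estimation of the hatching time}

The larvae hatch at an unknown time $t_h\in[t_a,t^*]$ and are collected at $t^*$. Let $T(t)\in\cT$ be the temperature at the scene, and let $\ell(t)=L_{T(t)}(0)$ be the length of a larva hatching at time $t$. The mean length $y(t)$ solves
\begin{equation}\label{ode}
y'(t)=F\{T(t),y(t)\},\qquad y(t_h)=\ell(t_h).
\end{equation}
One observes the average $\overline Y^*$ of $n_{obs}$ independent lengths with mean $y(t^*)$ and variance $\sigma^2$.

The temperature is recorded on a grid $t_a=t_0<\dots<t_M=t^*$ of mesh $O(M^{-1})$. For a candidate hatching time $s$, let $s=s_0<\dots<s_N=t^*$ consist of $s$ and the later grid points. Let $\theta_i$ be the last temperature recorded at or before $s_i$. The predicted length at collection is $\wh G(s)=z_N$, where
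\begin{equation}\label{euler}
z_0=\ell(s),\qquad z_{i+1}=z_i+(s_{i+1}-s_i)\,\wh F(\theta_i,z_i).
\end{equation}
This is the quantity written $\wh L(t^*-s)$ by \citet{pigoli}, whose Step~4 also starts from the true initial length. The estimator $\wh t_h$ minimises $|\wh G(s)-\overline Y^*|$, either over $[t_a,t^*]$ or over the grid. Appendix~\ref{s:variants} treats an estimated initial length and a search restricted by developmental stage.

\section{Analytical demonstrations}\label{s:examples}

Two examples show that the printed assumptions, recalled as (H1)--(H8) in Appendix~\ref{s:assumptions}, do not suffice. Both use
\[
L_T(a)=T-(a-\tfrac12)^2,\qquad \tau_T=1,\qquad \cT=[1,2],\qquad \alpha=\tfrac58 .
\]
Here $w_T=q_{1/2}$, and (H1)--(H3) hold. The other printed assumptions concern only the sampling and smoothing. The growth equation is $y'=2\sqrt{T-y}$ before the peak and $y'=-2\sqrt{T-y}$ after it.

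\subsection{First example: larvae at or past the peak}

At constant temperature, the ages $1/4$ and $3/4$ give the same length, which already contradicts the printed theorem. Knowing the stage of the larvae resolves that ambiguity, but it does not rescue the theorem. Take $t_a=-2$, any $t^*\in[0,1/2)$ and
\[
T(t)=2-\tfrac29\min(t,0)^2 .
\]
For $b\in\{1/3,2/3\}$ and $t\le0$, put $y_b(t)=2-bt^2$. Since $b-2/9=b^2$, we have $T-y_b=b^2t^2$, and so $y_b'=2\sqrt{T-y_b}$. The hatching length $T-1/4$ is attained at $t=-1/(2b)$.

Larvae hatched at $-3/2$ and at $-3/4$ therefore reach the peak together, at time $0$. From then on the temperature is constant and both have length $2-t^2$. At $t^*$ they share their length and their stage, so the data have the same distribution in both cases. No estimator can be consistent for both hatching times. This is why assumption (A4) below confines us to the feeding phase. All our other assumptions can be met in this example.

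\subsection{Second example: a moving hatching length}

Take $T(t)=1+t$ on $[t_a,t^*]=[0,1]$. Then $\ell(t)=T(t)-1/4$ itself solves the growth equation, so every hatching time gives $y(t^*)=\ell(t^*)$. Here $\ell'(t)=L'_{T(t)}(0)$. Assumption (A5) asks that a new larva outgrow the hatching length. It is automatic when that length does not depend on temperature.

\section{Asymptotic properties}

We follow the four stages of the estimator. Assumptions (H1)--(H8) and (A1)--(A5) of Appendix~\ref{s:assumptions} are in force, and all proofs are in Appendix~\ref{s:proofs}. We write $a\lesssim b$ if $a\le Cb$ for every realisation of the data, once $n$ and $M$ are large. The constant $C$ is non-random and does not depend on sample sizes, bandwidths, $k$ or the arguments of the functions involved. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

\medskip\noindent{\em Step 1: One error term for each experiment}.\\
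The measurement errors of experiment $k$ enter only through
\[
D_k=\max_J\Big|\sum_{j\le J}\omega_{kj}\varepsilon_{kj}\Big|,\qquad e_k=h_L^2+D_k/h_L^3 .
\]
By \eqref{doob}, (H5) and (A1), $\E D_k^2\lesssim 1/n$. Hence
\begin{equation}\label{Ee}
\E e_k\lesssim h_L^2+(nh_L^6)^{-1/2}.
\end{equation}

\begin{theorem}\label{th1}
Write $\lambda=\lambda_{T_k}$, $p=p_{T_k}$ and $h=h_L/\tau_k$. Then
\begin{align}
|\wt\lambda_k-\lambda|+h_L|\wt\lambda'_k-\lambda'|+|\wt p_k-p|^2&\lesssim h_L^2(1+e_k)&&\text{on }[0,1],\label{crude}\\
|\wt\lambda'_k-\lambda'|+|\wt p_k-p|&\lesssim e_k&&\text{on }[h,1-h].\label{fine}
\end{align}
\end{theorem}

\noindent{\em Step 2: Registered curves}.\\
Near age zero, the local linear slope generally has bias of order $h_L$ rather than $h_L^2$. Every trajectory starts there, so we keep track of this boundary layer through
\[
\beta(u)=h_L\,\mathbf 1\{u\le 4h_L/\tau_-\},
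\]
where $\tau_-$ is the lower bound for the pupariation times in (A2).

\begin{theorem}\label{th2}
For all $u,v\in[0,\alpha]$,
\[
|\wt c_k-c_{T_k}|+|\wt S_k(u)-S_{T_k}(u)|\lesssim e_k,\qquad
|\wt S'_k(v)-S'_{T_k}(u)|\lesssim e_k+|v-u|+\beta(u).
\]
\end{theorem}

\noindent{\em Step 3: Growth rate at any temperature and length}.\\
Collect the errors that affect temperature $\theta$ in
\[
R(\theta)=|\wh\tau_\theta-\tau_\theta|+\sum_{\nu\in\{S,S',w,w'\}}\Big\{h_\nu+\sum_kW^\nu_k(\theta)\,e_k\Big\},
\]
and put
\[
\rho=h_{pup}+h_S+h_{S'}+h_w+h_{w'}+(Kh_{pup})^{-1/2}+h_L^2+(nh_L^6)^{-1/2}.
\]

\begin{theorem}\label{th3}
We have $\E R(\theta)\lesssim\rho$. Fix $\bar u\in(0,\alpha)$. For all $\theta,T\in\cT$, all $y\le S_T(\bar u)$ and all $z\in\R$,
\[
|\wh F(\theta,z)-F(T,y)|\lesssim R(\theta)+|\theta-T|+|z-y|+\beta(u),
\]
where $u$ is as in \eqref{F}.
\end{theorem}

This inequality is the centre of the argument. Only the true length $y$ has to stay below the peak. The reconstructed length $z$ is arbitrary, so the iterates \eqref{euler} need not be confined to any region.

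\medskip\noindent{\em Step 4: Hatching time}.\\
Theorem~\ref{th3} lets us compare each reconstructed path with the true one, both forwards and backwards in time. Forwards, a good candidate fits the data. Backwards, a candidate that fits the data is good. The true path crosses the boundary layer in time $O(h_L)$, so the layer costs only $O(h_L^2)$.

\begin{theorem}\label{th4}
Under {\rm(H1)--(H8)} and {\rm(A1)--(A5)},
\[
\E|\wh t_h-t_h|\lesssim\rho+M^{-1}+n_{obs}^{-1/2}.
\]
In particular, with $r_n=O(h_L^2)+O_P\{(nh_L^6)^{-1/3}\}$,
\begin{align*}
\wh t_h-t_h={}&O(h_{pup})+O(h_S)+O(h_{S'})+O(h_w)+O(h_{w'})\\
&+O(M^{-1})+O_P\{(Kh_{pup})^{-1/2}\}+O_P(n_{obs}^{-1/2})+r_n .
\end{align*}
\end{theorem}

The second display is the conclusion of Theorem~4 of \citet{pigoli}. The same bounds hold for the estimated hatching interval $t^*-\wh t_h$.

\section{Conclusions}

The rate for the hatching time follows from a bound on partial sums, a comparison of growth rates that is valid at every reconstructed length, and Gronwall's argument run in both directions. Because each bound is linear in the noise, the number of experimental temperatures may grow arbitrarily fast.

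We claim nothing for post-feeding larvae, such as those in the first case study of \citet{pigoli}. Section~\ref{s:examples} shows that a result for them needs further assumptions on how the peak is crossed. It also needs a further rule for the estimator, since an iterate that overshoots the peak has no preimage on either branch.

\appendix

\section{Assumptions}\label{s:assumptions}

We first recall the assumptions of \citet{pigoli}, with their numbering. As in that paper, regularity is understood uniformly over temperatures.
\begin{itemize}
\item[(H1)] $L_T$ has four bounded continuous derivatives, and $|L_T''|$ is bounded away from zero within a fixed distance of the peak.
\item[(H2)] $S_T$ has four bounded continuous derivatives. The maps $T\mapsto S_T$ and $T\mapsto S'_T$ are Lipschitz in the supremum norm.
\item[(H3)] $w_T$ is a strictly increasing quadratic, with $w_T$ and $w'_T$ Lipschitz in $T$. Equivalently, $|c_T|\le1$ and $c_T$ is Lipschitz in $T$.
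\item[(H4)] Each kernel is symmetric, has integral one and vanishes outside $(-1,1)$. Inside, it is bounded and has a bounded continuous derivative.
\item[(H5)] The laboratory variances are continuously differentiable in age. We use only that they are bounded.
\item[(H6)] The weights $\omega_{kj}$ come from a twice continuously differentiable function of age.
\item[(H7)] $n\to\infty$, $h_L\to0$ and $nh_L^6\to\infty$.
\item[(H8)] $K$, $M$, $n_{obs}$ and $Kh_{pup}$ tend to infinity, and the five bandwidths $h_\nu$ tend to zero.
\end{itemize}

The remaining conditions are not in the printed list. The first three say that the designs are regular, that the inputs vary regularly, and that the feeding branch has a differentiable inverse.
\begin{itemize}
\item[(A1)] Kernels and weights are non-negative, and $\sum_j\omega_{kj}^2\lesssim1/n$. There are densities $f_k\gtrsim1$ on $[0,1]$, with $f_k,f_k',f_k''$ uniformly bounded, such that
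\[
\sup_x\Big|\sum_{j:\,x_{kj}\le x}\omega_{kj}-\int_0^xf_k\Big|\lesssim n^{-1/2}.
\]
The sums $\sum_k\cK_\nu\{(T_k-\theta)/h_\nu\}$ are positive on $\cT$, and $\gtrsim Kh_{pup}$ for $\nu=pup$.
\item[(A2)] The maps $T\mapsto\tau_T$ and $t\mapsto T(t)$ are Lipschitz. All $\tau_T$ and $\tau_k$ lie in a fixed interval $[\tau_-,\tau_+]\subset(0,\infty)$.
\item[(A3)] $L_T$ has a unique maximiser, and $L_T'>0$ at all earlier ages, including zero.
\end{itemize}
For instance, (A1) holds for equally spaced ages and temperatures, with non-negative kernels, weight functions in (H6) bounded away from zero before normalisation, and each $Kh_\nu$ above a large constant.

The last two conditions exclude the examples of Section~\ref{s:examples}.
\begin{itemize}
\item[(A4)] The larvae are still feeding: $\ell(t)\le y(t)<S_{T(t)}(\alpha)$ for all $t\in[t_h,t^*]$.
\item[(A5)] There is $\eta>0$ such that $L'_{T(t)}(0)-\ell'(t)\ge\eta$ for almost every $t\in[t_a,t^*]$.
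\end{itemize}

\section{Proofs}\label{s:proofs}

We begin with two facts about quadratic warping functions. For $|c|\le1$,
\[
q_c'(x)=(1-x)(1+c)+x(1-c)\in[0,2].
\]
Hence $\alpha/2\le q_c^{-1}(\alpha)\le(1+\alpha)/2$, and
\begin{equation}\label{slope}
q_c'(x)\ge\tfrac12(1-\alpha)(1+c)\qquad\text{whenever }q_c(x)\le\alpha .
\end{equation}
By (A3), $1+c_T=w_T'(0)$ is positive, so $1+c_T\gtrsim1$ by compactness.

Next let $c=c_T$, $u=q_c(x)\le\alpha$ and $v=q_a(\wt x)$, with $x,\wt x\in[0,1]$ and $a,b\in[-1,1]$. Then
\begin{equation}\label{warp}
|\wt x-x|+|q_b'(\wt x)-q_c'(x)|\lesssim|v-u|+|a-c|+|b-c| .
\end{equation}
Indeed, the trapezoidal rule is exact for $q_c'$, so
\[
\tfrac12\{q_c'(x)+q_c'(\wt x)\}\,|\wt x-x|=|q_c(\wt x)-u|\le|v-u|+|a-c| .
\]
Here $q_c'(x)\gtrsim1$ by \eqref{slope} and $q_c'(\wt x)\ge0$. Finally, $|q_b'(\wt x)-q_c'(x)|\le|b-c|+2|\wt x-x|$.

\subsection{Proof of Theorem~\ref{th1}}

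Drop the index $k$ and note that $h\asymp h_L$. Fix $x\in[0,1]$ and put
\[
v_j=(x_j-x)/h,\qquad \phi_i(v)=v^i\cK_L(v),\qquad m_i=h^{-1}\sum_j\omega_j\phi_i(v_j),\qquad 0\le i\le4 .
\]
Each $\phi_i$ has bounded variation by (H4). Summation by parts, against the partial sums of the errors and against the discrepancy in (A1), gives
\begin{equation}\label{parts}
\Big|\sum_j\omega_j\phi_i(v_j)\varepsilon_j\Big|\lesssim D,\qquad
m_i=\int_{-x/h}^{(1-x)/h}\phi_i(v)f(x+hv)\,dv+O(h^2).
\end{equation}
For the remainder we used $n^{-1/2}/h\lesssim h^2$, which follows from (H7). The range of integration contains $[0,1]$ or $[-1,0]$, and $f\asymp1$. So the $m_i$ are bounded, and the smallest eigenvalue of the matrix $(m_{i+j})_{i,j=0,1}$ is $\gtrsim1$.

Let $A(x)=\wt\lambda(x)-\lambda(x)$ and $B(x)=h\{\wt\lambda'(x)-\lambda'(x)\}$. Expand $\lambda(x_j)$ about $x$ in the normal equations. Since $h^4+D/h\asymp h^2e$, they become
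\begin{equation}\label{normal}
m_iA+m_{i+1}B=\tfrac12h^2\lambda''(x)\,m_{i+2}+\tfrac16h^3\lambda'''(x)\,m_{i+3}+O(h^2e),\qquad i=0,1 .
\end{equation}
Thus $|A|+|B|\lesssim h^2(1+e)$ on $[0,1]$.

Now let $x\in[h,1-h]$ and $\kappa=\int\phi_2$. By \eqref{parts} and the symmetry of the kernel, $m_1$ and $m_3$ are $O(h)$, and $m_2=\kappa m_0+O(h^2)$. The equation $i=1$ gives $|B|\lesssim h^3+h^2e\lesssim he$. The equation $i=0$ then gives
\[
A(x)=\tfrac12\kappa h^2\lambda''(x)+O(h^2e).
\]
As $\lambda''$ is Lipschitz, it follows that
\begin{equation}\label{incr}
|A(x)-A(p)|\lesssim h^2(|x-p|+e).
\end{equation}
This also holds for $x\notin[h,1-h]$, because there $|x-p|\gtrsim1$.

It remains to bound $d=|\wt p-p|$. We have $\lambda(p)-\lambda(x)\gtrsim(x-p)^2$ on $[0,1]$. Near $p$ this follows from (H1), and elsewhere from (A3) and compactness in $(T,x)$. Since $\wt\lambda(\wt p)\ge\wt\lambda(p)$,
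\[
d^2\lesssim\lambda(p)-\lambda(\wt p)\le A(\wt p)-A(p)\lesssim h^2(d+e)
\]
by \eqref{incr}. Using $d\le1$ gives $d^2\lesssim h^2(1+e)$. Using $h^2\lesssim e$ gives $d^2\lesssim e(d+e)$, and hence $d\lesssim e$.\eop

\subsection{Proof of Theorem~\ref{th2}}

Drop the indices $k$ and $T_k$. The truncated function $\gamma$ is Lipschitz on $[0,1]$, uniformly in $h_L$, and it sends $p$ to $c$ for large $n$. So $|\wt c-c|\lesssim|\wt p-p|\lesssim e$. With $x=q_c^{-1}(u)$ and $\wt x=q_{\wt c}^{-1}(v)$, inequality \eqref{warp} gives
\begin{equation}\label{xx}
|\wt x-x|+|q'_{\wt c}(\wt x)-q_c'(x)|\lesssim e+|v-u| .
\end{equation}
Taking $v=u$ and using \eqref{crude}, we get
\[
|\wt S(u)-S(u)|=|\wt\lambda(\wt x)-\lambda(x)|\lesssim h_L^2(1+e)+|\wt x-x|\lesssim e .
\]

For the derivative, we first claim that
\begin{equation}\label{layer}
|\wt\lambda'(\wt x)-\lambda'(x)|\lesssim e+|\wt x-x|+\beta(u).
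\end{equation}
If $\wt x\in[h,1-h]$, this follows from \eqref{fine}. Otherwise \eqref{crude} leaves an extra term $h_L$. In that case either $|\wt x-x|\ge h$, or $x<2h$, which gives $u<4h$ and $\beta(u)=h_L$. The claim follows. Since $\lambda'(x)=S'(u)q_c'(x)$, \eqref{xx} and \eqref{layer} yield
\[
q'_{\wt c}(\wt x)\,|\wt S'(v)-S'(u)|=|\wt\lambda'(\wt x)-S'(u)q'_{\wt c}(\wt x)|\lesssim e+|v-u|+\beta(u).
\]
If $1+\wt c\ge(1+c)/2$, then $q'_{\wt c}(\wt x)\gtrsim1$ by \eqref{slope}, and we are done.

If not, then $|\wt p-p|\gtrsim|\wt c-c|\gtrsim1$, so \eqref{crude} forces $e\gtrsim h_L^{-2}$. The truncation and \eqref{slope} give $q'_{\wt c}(\wt x)\gtrsim h_L$. By \eqref{crude} again, $|\wt S'(v)|+|S'(u)|\lesssim\{1+h_L(1+e)\}/h_L\lesssim e$.\eop

\subsection{Proof of Theorem~\ref{th3}}

The weights $W_k^\nu(\theta)$ are non-negative, sum to one and vanish unless $|T_k-\theta|<h_\nu$. By (A1) and (A2), $\wh\tau_\theta$ has bias $O(h_{pup})$ and variance $\lesssim\max_kW_k^{pup}(\theta)\lesssim(Kh_{pup})^{-1}$. With \eqref{Ee}, this gives $\E R(\theta)\lesssim\rho$.

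Put $r=R(\theta)+|\theta-T|$, and let $\|\cdot\|$ be the supremum norm on $[0,\alpha]$. Let $u,v$ be as in \eqref{F} and \eqref{Fhat}. Average Theorem~\ref{th2} over $k$ and use the Lipschitz dependence on temperature. This gives
\begin{gather}
\|\wh S_\theta-S_T\|+|\wh c_\theta-c_T|+|\check c_\theta-c_T|+|\wh\tau_\theta-\tau_T|\lesssim r,\label{av1}\\
|\wh S'_\theta(v)-S'_T(u)|\lesssim r+|v-u|+\beta(u).\label{av2}
\end{gather}

By (A3) and compactness, $S_T'\gtrsim1$ on $[0,(\bar u+\alpha)/2]$. As $u\le\bar u$, this interval contains at least half of the segment from $u$ to any point of $[0,\alpha]$. Since $S_T$ increases on $[0,\alpha]$,
\begin{equation}\label{sep}
|S_T(u')-S_T(u)|\asymp|u'-u|\qquad\text{for all }u'\in[0,\alpha].
\end{equation}
Either $S_T(u)=y$, or $u=0$ and $y<S_T(0)$. In both cases
\[
|S_T(v)-S_T(u)|=|S_T(v)-y|-|S_T(u)-y|\le2\|\wh S_\theta-S_T\|+2|z-y| ,
\]
where the inequality uses $|\wh S_\theta(v)-z|\le|\wh S_\theta(u)-z|$. Hence $|v-u|\lesssim r+|z-y|$.

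Now compare \eqref{F} and \eqref{Fhat} factor by factor. By \eqref{av2}, \eqref{warp} and \eqref{av1}, corresponding factors differ by $O\{r+|z-y|+\beta(u)\}$. The factors $S_T'$, $w_T'$, $\wh w'_\theta$, $1/\tau_T$ and $1/\wh\tau_\theta$ are bounded, so the products differ by the same order.\eop

\subsection{Proof of Theorem~\ref{th4}}

\noindent{\em The true path}. Extend $y$ to $[t_a,t_h)$ by $y'(t)=L'_{T(t)}(0)$. Put $g=y-\ell$, a Lipschitz function with $g(t_h)=0$. Let $u(t)$ be the value of $u$ in \eqref{F} at $(T(t),y(t))$.

Before $t_h$, (A5) gives $g(t)\le-\eta(t_h-t)$. So $u(t)=0$ there, and \eqref{ode} holds on all of $[t_a,t^*]$. After $t_h$, (A4) and compactness give $u(t)\le\bar u$ for some $\bar u<\alpha$, and \eqref{sep} gives $g(t)\asymp u(t)$. Also $|y'(t)-L'_{T(t)}(0)|\lesssim u(t)$ by \eqref{F} and \eqref{warp}. Thus (A5) yields $g'\ge\eta-Cg$ almost everywhere on $[t_h,t^*]$, and integrating gives $g(t)\gtrsim t-t_h$. Altogether,
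\begin{equation}\label{gap}
|g(t)|\asymp|t-t_h|\quad\text{on }[t_a,t^*],\qquad \beta\{u(t)\}=0\quad\text{for }t>t_h+Ch_L .
\end{equation}

\medskip\noindent{\em Comparison in both directions}. Fix any candidate $s$, and put $d_i=z_i-y(s_i)$ and $\Delta_i=s_{i+1}-s_i$. Then
\[
d_{i+1}-d_i=\int_{s_i}^{s_{i+1}}\big[\wh F(\theta_i,z_i)-F\{T(t),y(t)\}\big]\,dt .
\]
In this integral $|\theta_i-T(t)|\lesssim M^{-1}$ and $|z_i-y(t)|\lesssim|d_i|+M^{-1}$. By Theorem~\ref{th3},
\[
|d_{i+1}-d_i|\le C\Delta_i|d_i|+b_i,\qquad b_i=C\int_{s_i}^{s_{i+1}}\big[R(\theta_i)+M^{-1}+\beta\{u(t)\}\big]\,dt .
\]
Once $M$ is so large that $C\Delta_i\le1/2$, this implies both
\[
|d_{i+1}|\le \exp(2C\Delta_i)\,(|d_i|+b_i)\qquad\text{and}\qquad|d_i|\le \exp(2C\Delta_i)\,(|d_{i+1}|+b_i).
\]
Iterating, $|d_i|\lesssim|d_j|+\sum_lb_l$ for all $i$ and $j$. By \eqref{gap}, $\sum_lb_l\lesssim\delta+h_L|s-t_h|$, where
\[
\delta=M^{-1}+h_L^2+\sum_{m=0}^{M-1}(t_{m+1}-t_m)\,R\{T(t_m)\}
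\]
does not depend on $s$. Now $|d_0|=|g(s)|\asymp|s-t_h|$ and $d_N=\wh G(s)-y(t^*)$. Since $h_L\to0$, the term $h_L|s-t_h|$ can be absorbed. For every $s\in[t_a,t^*]$ we obtain
\begin{equation}\label{both}
|\wh G(s)-y(t^*)|\lesssim|s-t_h|+\delta,\qquad|s-t_h|\lesssim|\wh G(s)-y(t^*)|+\delta .
\end{equation}

\medskip\noindent{\em The minimiser}. Let $s^\circ$ be a grid point nearest to $t_h$. As $\wh t_h$ fits at least as well as $s^\circ$,
\[
|\wh G(\wh t_h)-y(t^*)|\le|\wh G(s^\circ)-y(t^*)|+2|\overline Y^*-y(t^*)| .
\]
Apply the first bound in \eqref{both} at $s^\circ$ and the second at $\wh t_h$. This gives
\begin{equation}\label{final}
|\wh t_h-t_h|\lesssim\delta+|\overline Y^*-y(t^*)| .
\end{equation}
By Theorem~\ref{th3}, $\E\delta\lesssim\rho+M^{-1}$, and $\E|\overline Y^*-y(t^*)|\le\sigma n_{obs}^{-1/2}$. This proves the first assertion. The second follows from Markov's inequality applied to the random terms in \eqref{final}, because $(nh_L^6)^{-1/2}\le(nh_L^6)^{-1/3}$ for large $n$.\eop

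\subsection{Variants of the estimator}\label{s:variants}

These two remarks are not needed for Theorem~\ref{th4}.

\medskip\noindent{\em Estimated initial length}. Suppose that \eqref{euler} starts from $z_0=\wh S_{\theta_0}(0)$. This changes $d_0$ by at most $\iota+O(M^{-1})$, where $\iota=\sup_\theta|\wh S_\theta(0)-S_\theta(0)|$. So \eqref{final} holds with $\delta+\iota$ in place of $\delta$. By the normal equations, $\wt S_k(0)-S_{T_k}(0)=O(h_L^2)+\xi_k$, with $\xi_k$ independent and centred and $|\xi_k|\lesssim D_k/h_L$. Assume that the kernel sum in (A1) for $\nu=S$ is $\gtrsim Kh_S$. Summation by parts over $k$ and \eqref{doob} give
\[
\E\iota\lesssim h_S+h_L^2+(Kh_S^2\,nh_L^2)^{-1/2}.
\]
The rate is therefore unchanged if $Kh_S^2\gtrsim h_L^4$.

\medskip\noindent{\em Stage restriction and truncation}. \citet{pigoli} label a reconstructed path as feeding while its running maximum stays below the estimated peak length at the current temperature. If only such candidates are searched, \eqref{final} still holds whenever $s^\circ$ is one of them.

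Suppose that $K=o(nh_L^2)$. Then $\E\max_kD_k^2\lesssim K/n=o(h_L^2)$, so the right side of \eqref{crude} is $o_P(1)$ uniformly in $k$. By the first paragraph of the proof of Theorem~\ref{th2}, the errors of $\wt c_k$ and $\wt S_k$, and hence of $\wh S_\theta(\alpha)$, are uniformly $o_P(1)$. The path from $s^\circ$ has $\max_i|d_i|\lesssim\delta=o_P(1)$. Moreover $y$ is increasing and stays a fixed distance below $S_{T(t)}(\alpha)$. So, with probability tending to one, $s^\circ$ is labelled as feeding and the truncation alters no increasing warping function. The rate in probability then also holds for the restricted search, and for the untruncated estimator whenever it is defined.

{\small
\begin{thebibliography}{12}

\bibitem[Amendt et~al.(2007)]{amendt}
J.~Amendt, C.P. Campobasso, E.~Gaudry, C.~Reiter, H.N. LeBlanc, and M.J.R. Hall.
\newblock Best practice in forensic entomology---standards and guidelines.
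\newblock \emph{International Journal of Legal Medicine}, 121:90--104, 2007.

\bibitem[Czy\.zewska et~al.(2022)]{czyzewska}
N.~Czy\.zewska, P.M. Morkisz, and P.~Przyby{\l}owicz.
\newblock Euler scheme for approximation of solution of nonlinear ODEs under inexact information.
\newblock arXiv:2209.07482, 2022.

\bibitem[Doob(1953)]{doob}
J.L. Doob.
\newblock \emph{Stochastic Processes}.
\newblock Wiley, 1953.

\bibitem[Fan and Gijbels(1996)]{fan}
J.~Fan and I.~Gijbels.
\newblock \emph{Local Polynomial Modelling and Its Applications}.
\newblock Chapman and Hall, 1996.

\bibitem[Kneip and Gasser(1992)]{kneip}
A.~Kneip and T.~Gasser.
\newblock Statistical tools to analyze data representing a sample of curves.
\newblock \emph{The Annals of Statistics}, 20:1266--1305, 1992.

\bibitem[Koltchinskii et~al.(2007)]{koltchinskii}
V.~Koltchinskii, L.~Sakhanenko, and S.~Cai.
\newblock Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging: nonparametric kernel estimation and hypotheses testing.
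\newblock \emph{The Annals of Statistics}, 35:1576--1607, 2007.

\bibitem[M\"uller(1985)]{muller}
H.-G. M\"uller.
\newblock Kernel estimators of zeros and of location and size of extrema of regression functions.
\newblock \emph{Scandinavian Journal of Statistics}, 12:221--232, 1985.

\bibitem[Nadaraya(1965)]{nadaraya}
E.A. Nadaraya.
\newblock On non-parametric estimates of density functions and regression curves.
\newblock \emph{Theory of Probability and Its Applications}, 10:186--190, 1965.

\bibitem[Pigoli et~al.(2017)]{pigoli}
D.~Pigoli, J.A.D. Aston, F.~Ferraty, A.~Mazumder, C.~Richards, and M.J.R. Hall.
\newblock Estimation of temperature-dependent growth profiles for the assessment of time of hatching in forensic entomology.
\newblock arXiv:1709.00623, 2017. We follow the revised version, in which the pupariation time is estimated.

\bibitem[Schuster(1969)]{schuster}
E.F. Schuster.
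\newblock Estimation of a probability density function and its derivatives.
\newblock \emph{The Annals of Mathematical Statistics}, 40:1187--1195, 1969.

\bibitem[van~der Vaart(1998)]{vaart}
A.W. van~der Vaart.
\newblock \emph{Asymptotic Statistics}.
\newblock Cambridge University Press, 1998.

\bibitem[Wolfowitz(1957)]{wolfowitz}
J.~Wolfowitz.
\newblock The minimum distance method.
\newblock \emph{The Annals of Mathematical Statistics}, 28:75--88, 1957.

\end{thebibliography}
}

\end{document}
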